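# Memorization and learning in dense Hopfield networks: the exact equilibrium phase diagram and its optimal temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a dense Hopfield network of order $p\ge3$ trained on $M=\alpha N^{p-1}/p!$ examples. The examples come from a teacher of the same order with one pattern, at a temperature $T^*$ in its paramagnetic phase. The case $T^*=\infty$ is Gardner's model of associative memory. We determine the free entropy and the equilibrium phases at every load $\alpha$ and inference temperature $T$, without assuming replica symmetry. Away from the phase boundaries, the student memorizes exactly one example, learns the teacher pattern, or does neither. An explicit change of variables exchanges memorization and learning. We then prove that both phases are strictly reentrant. The smallest learning load is reached only at $T=T^*$, and the largest memorization load only at $T=\alpha$. In particular, maximum likelihood needs strictly more data than Bayesian inference, and thermal noise strictly increases the equilibrium storage capacity. As a byproduct, we prove temperature chaos between the critical temperature and every other positive temperature of the pure $p$-spin Ising glass with $p\ge 3$.

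## 1. Introduction

Dense Hopfield networks replace the pairwise couplings of Hopfield's model [1] by $p$-body couplings, which lets $N$ neurons store of order $N^{p-1}$ patterns [2, 3]. Gardner [2] calculated their Replica-Symmetric (RS) phase diagram, and one step of Replica Symmetry Breaking (RSB) was added in [4]. These calculations assume that the network overlaps with at most one pattern. Rigorous work has given lower bounds on the capacity [5] and bounds on the spin-glass temperature [6]. The free energy of the pairwise model was identified recently [7, 8].

The same networks can learn. In the teacher-student setting, the stored patterns are noisy examples produced by a teacher, and the student tries to infer the teacher's pattern. This problem was studied for $p=2$ in [9], and for $p\ge3$ by Thériault and Tantari in Chapter 2 of [10]. Their RS diagrams contain a phase where the student memorizes an example and a phase where it learns. They also suggest that a student colder than its teacher needs more data. This bending of the phase boundary is called *reentrance*. As noted in [10], the RS approximation is not exact in that region.

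Bayesian optimality does not settle the matter. It shows that no temperature beats the teacher's [11], but it allows colder students to do equally well. This happens in the spiked tensor model with a spherical prior, where maximum likelihood reaches the Bayesian threshold [12]. For binary spins, the Bayesian threshold is known [13, 14], and the mismatched model has been studied with replicas [15]. To our knowledge, strict reentrance has not been proved for any $p\ge3$.

In this work, we solve the equilibrium problem for every $p\ge3$, when the teacher is paramagnetic and has the same order as the student. In Section 2, we define the model. In Section 3, we recall the Gaussian spin glass in terms of which the solution is written. In Section 4, we give the phase diagram, show that it is strictly reentrant, and derive a duality between memorization and learning. The main proofs are in the Appendices.

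## 2. Teacher-student setting

Fix $p\ge3$. For $x,y\in\mathbb R^N$, let $R(x,y)=x\cdot y/N$, and let $x\circ y$ be the entrywise product. Define
$$K(y)=\frac{p!}{N^{p-1}}\sum_{i_1<\dots<i_p}y_{i_1}\cdots y_{i_p}.$$
The teacher has a uniformly random pattern $\xi^*\in\{-1,1\}^N$. It draws $M=\lfloor\alpha N^{p-1}/p!\rfloor$ independent examples $\sigma^a\in\{-1,1\}^N$ with probability proportional to $e^{\beta^*K(\xi^*\circ\sigma^a)}$. The student samples $\xi\in\{-1,1\}^N$ from
$$P(\xi\mid\sigma)=\mathcal Z^{-1}\exp\Big(\beta\sum_{a=1}^MK(\xi\circ\sigma^a)\Big).\tag{1}$$
We write $T=1/\beta$ and $T^*=1/\beta^*$. At $T=0$, the student picks any maximizer of the sum in Eq. (1), which is a maximum likelihood estimate. The overlap $q^*=R(\xi,\xi^*)$ measures learning, and the overlaps $m_a=R(\xi,\sigma^a)$ measure memorization.

Throughout, we assume that the teacher is paramagnetic:
$$0\le\beta^*<\beta_{\rm crit}=\inf_{0<m\le1}\frac{I(m)}{m^p},\qquad I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).\tag{2}$$
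Each example then has vanishing overlap with $\xi^*$. When $\beta^*=0$, the examples are uniform and Eq. (1) is Gardner's model, also called the direct model.

## 3. Overview of the Gaussian model

Let $\zeta(t)=\sum_{k\ge2}a_kt^k$ be a polynomial with $a_k\ge0$, and let $W_k$ be independent tensors with i.i.d. standard Gaussian entries. The field
$$G_\zeta(x)=\sum_k\sqrt{a_k}\,N^{(1-k)/2}\langle W_k,x^{\otimes k}\rangle$$
has covariance $N\zeta(R(x,y))$. The pure $p$-spin glass is $G=G_\theta$, where $\theta(t)=t^p$.

Fix $b>0$. Given a nondecreasing right-continuous $\gamma:[0,1)\to[0,b]$, let $\Phi=\Phi_\gamma$ solve
$$\Phi_t+\tfrac12\theta''\big(\Phi_{xx}+\gamma\Phi_x^2\big)=0,\qquad\Phi(1,x)=\varphi(x):=\tfrac1b\log(2\cosh bx).\tag{3}$$
The Parisi formula [16, 17, 18] states that
$$P_b(h):=\lim_{N\to\infty}\frac1{bN}\mathbb E\log\sum_\xi e^{b(G(\xi)+h\sum_i\xi_i)}=\min_\gamma\Big\{\Phi_\gamma(0,h)-\frac12\int_0^1t\theta''\gamma\,dt\Big\}.\tag{4}$$
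This quantity is nonincreasing in $b$, and its limit $P_\infty$ satisfies $0\le P_b-P_\infty\le(\log2)/b$. For $b\in(0,\infty]$, $\lambda>0$ and $\rho\ge0$, define
$$V_{b,\lambda}(\rho)=P_b(p\lambda\rho^{p-1})-(p-1)\lambda\rho^p,\qquad\Lambda(b)=\inf_{h>0}\frac{(p-1)^{p-1}h^p}{p^p\,[P_b(h)-P_b(0)]^{p-1}}.\tag{5}$$
Substituting $h=p\lambda\rho^{p-1}$ shows that $\max V_{b,\lambda}>P_b(0)$ exactly when $\lambda>\Lambda(b)$. If $\lambda<\Lambda(b)$, the only maximizer is $\rho=0$.

Finally, let $z$ be a standard Gaussian variable, and set
$$\psi(y)=\mathbb E\log\cosh(y+\sqrt yz)-\frac y2,\qquad\phi_\zeta(t)=\psi(\zeta'(t))-\frac{t\zeta'(t)-\zeta(t)}2,$$
$$\lambda_c=\sup\{\lambda:\phi_{\lambda^2\theta}\le0\text{ on }[0,1]\}.$$
The constant $\lambda_c$ is both the Bayesian threshold of the binary spiked tensor model and the critical inverse temperature of $G$ [13, 14].

## 4. Results and discussion

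### 4.1 Free entropy and phases

The solution depends on three combinations of the hyperparameters:
$$b=\beta\sqrt\alpha,\qquad\lambda_{\rm mem}=1/\sqrt\alpha,\qquad\lambda_{\rm learn}=\beta^*\sqrt\alpha.$$

**Theorem 1.** *Let $p\ge3$ and $\alpha>0$, assume Eq. (2), and put $\lambda=\max(\lambda_{\rm mem},\lambda_{\rm learn})$. For $0<\beta<\infty$,*
$$\frac1N\log\mathcal Z\longrightarrow b\max_{\rho\ge0}V_{b,\lambda}(\rho)\quad\text{in probability.}$$
*For $0<\beta\le\infty$, at most one of $\lambda_{\rm mem}$ and $\lambda_{\rm learn}$ exceeds $\Lambda(b)$. Moreover, there is $c>0$ such that, for every $\varepsilon>0$, the following holds with probability tending to one.*

- *Memorization. If $\lambda_{\rm mem}>\Lambda(b)$, one example has $|m_a|\ge c$. All the other $|m_a|$, as well as $|q^*|$, are at most $\varepsilon$.*
- *Learning. If $\lambda_{\rm learn}>\Lambda(b)$, then $|q^*|\ge c$ and every $|m_a|$ is at most $\varepsilon$.*
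- *No retrieval. If $\lambda<\Lambda(b)$, then $|q^*|$ and every $|m_a|$ are at most $\varepsilon$.*

The first two phases are the equilibrium versions of the inaccurate $eR$ phase and the $gR$ phase of [10]. The third is paramagnetic for $b\le\lambda_c$ and a spin glass otherwise [14]. Mixtures of several patterns do not occur in any of the three. This justifies the single-pattern assumption of the replica calculations at equilibrium, whatever the level of RSB.

### 4.2 The optimal temperature is unique

Both retrieval boundaries are governed by the function $\Lambda$. Our main result is that it has exactly one minimizer.

**Theorem 2.** *For every $p\ge3$, we have $\Lambda(\lambda_c)=\lambda_c$, and*
$$\Lambda(b)>\lambda_c\qquad\text{for all }b\in(0,\infty],\ b\ne\lambda_c.$$

The weak inequality is Nishimori's classical bound [11]. The difficulty is strictness, because the retrieval state and the competing glass may both break replica symmetry.

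Our proof does not solve either state. We start from the mean magnetization of the retrieval state. This vector has a simple description, even when the states below it do not. We then mix small amounts of lower-order and higher-order interactions into $G$. By Slepian's inequality, this can only lower the largest energy of vectors of the same type. At the same time, it lets us hide a strictly stronger signal in the disorder, unless the magnetization is proportional to the Bayesian posterior mean. For binary spins, proportionality forces $b=\lambda_c$.

### 4.3 Memorization vs learning

**Corollary 3.** *Under the assumptions of Theorem 1, put $\alpha_{\rm mem}=\lambda_c^{-2}$. If $\beta^*>0$, also put $\alpha_{\rm learn}=\lambda_c^2T^{*2}$. The statements about learning below assume $\beta^*>0$.*

1. *The supremum of $\alpha$ over the memorization phase is $\alpha_{\rm mem}$. It is approached only with $T\to\alpha_{\rm mem}$.*
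2. *The infimum of $\alpha$ over the learning phase is $\alpha_{\rm learn}$. It is approached only with $T\to T^*$.*
3. *At $T=0$, the two thresholds are $\Lambda(\infty)^{-2}<\alpha_{\rm mem}$ and $\Lambda(\infty)^2T^{*2}>\alpha_{\rm learn}$.*
4. *The map $(\alpha,T)\mapsto(T^{*2}/\alpha,\,TT^*/\alpha)$ exchanges the two phases. Moreover, $\alpha_{\rm mem}\alpha_{\rm learn}=T^{*2}$ and $\alpha_{\rm mem}<\alpha_{\rm learn}$.*

*Proof.* By Lemma 5 below, $\Lambda$ is continuous on $(0,\infty]$ and diverges at $0$. Theorem 2 therefore shows that $\Lambda(b)\to\lambda_c$ if and only if $b\to\lambda_c$. This gives the first three claims. The map in the last claim fixes $b$ and swaps $\lambda_{\rm mem}$ with $\lambda_{\rm learn}$. The last inequality is $\beta^*<\lambda_c^2$, which follows from Lemma 9. ∎

The equilibrium capacity of the direct model thus determines the sample complexity of learning. Memorization always ends before learning begins, so there is a range of loads in which no temperature retrieves anything.

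### 4.4 Temperature chaos

Reentrance has been linked to temperature chaos in [19]. Chaos is known for generic mixtures of even spin interactions [20], a class that excludes the pure models. Theorem 2 gives it for the pure models when one temperature is critical.

**Corollary 4.** *Let $p\ge3$ and $b\in(0,\infty)\setminus\{\lambda_c\}$. Given $G$, sample $\xi^1$ and $\xi^2$ independently from its Gibbs measures on $\{-1,1\}^N$ at inverse temperatures $\lambda_c$ and $b$. Then $R(\xi^1,\xi^2)\to0$ in probability.*

## 5. Conclusion

For $p\ge3$ and a paramagnetic teacher of the same order, memorization and learning are the same retrieval problem at the reciprocal signal strengths $1/\sqrt\alpha$ and $\beta^*\sqrt\alpha$. Each has a unique best temperature, and that temperature is positive. The reentrance seen in the RS diagrams of [10] therefore survives RSB.

Our results concern equilibrium. They do not locate the metastable retrieval phases, and they do not say that the student can be sampled efficiently. We also do not calculate the size of the gap $\Lambda(\infty)-\lambda_c$. It would be interesting to know whether $\Lambda$ is monotone on each side of $\lambda_c$.

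## Appendix A. Results used without proof

Besides Eq. (4) and standard Gaussian inequalities, we use five results.

**(F1) Guerra's bound** [16, 18]. Let $\Phi_\gamma$ solve Eq. (3) with $\zeta$ in place of $\theta$. Uniformly in the fields $h_i$,
$$\frac1{bN}\mathbb E\log\sum_\xi e^{b(G_\zeta(\xi)+\sum_ih_i\xi_i)}\le\frac1N\sum_i\Phi_\gamma(0,h_i)-\frac12\int_0^1t\zeta''\gamma\,dt+o(1).$$

**(F2) Control representation** [21, 22]. The function $\Phi_\gamma$ is even and convex in $x$. Its $x$-derivatives are bounded, with $|\Phi_x|<1$ and $\Phi_{xx}\le b$. For a Brownian motion $B$,
$$\Phi_\gamma(r,x)=\max_u\mathbb E\Big[\varphi\Big(x+\int_r^1\theta''\gamma u\,dt+\int_r^1\sqrt{\theta''}\,dB\Big)-\frac12\int_r^1\theta''\gamma u^2dt\Big],\tag{6}$$
where $u$ is adapted and $|u|\le1$. The maximizer is $u_t=\Phi_x(t,X_t)$, where $dX=\theta''\gamma u\,dt+\sqrt{\theta''}\,dB$ and $X_r=x$. It is a martingale, with $du=\sqrt{\theta''}\,\Phi_{xx}\,dB$. If $\gamma$ is the minimizer in Eq. (4), $X_0=h$ and $\Gamma(t)=\mathbb Eu_t^2$, then
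$$\int_0^1\theta''(\tilde\gamma-\gamma)(\Gamma(t)-t)\,dt\ge0\quad\text{for every admissible }\tilde\gamma.\tag{7}$$

**(F3) Bayesian free entropy** [13]. For $\zeta=\sum_k\lambda_k^2t^k$ with $\lambda_k\ge 0$, let $\mathbb P_\zeta$ be the law of the tensors after $\lambda_kN^{(1-k)/2}(\xi^*)^{\otimes k}$ is added to each $W_k$. Its density with respect to the unshifted law is
$$L=2^{-N}\sum_\xi e^{G_\zeta(\xi)-N\zeta(1)/2}.$$
Write $D_\zeta=\mathbb E_\zeta\log L$. Then $D_{\lambda^2\theta}/N\to\max_{[0,1]}\phi_{\lambda^2\theta}$.

**(F4) Generalized TAP bound** [23]. For a law $\nu$ on $[-1,1]$ with second moment $r$, define
$${\rm TAP}(\nu)=\inf_\gamma\Big\{\int\inf_x\big[\Phi_\gamma(r,x)-ax\big]\,\nu(da)-\frac12\int_r^1t\theta''\gamma\,dt\Big\}.$$
This functional is weakly continuous. With probability tending to one, $G(x)/N+{\rm TAP}(\nu_x)\le P_b(0)+o(1)$ for all $x\in[-1,1]^N$, where $\nu_x$ is the empirical law of the entries of $x$.

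**(F5) State evolution** [24]. Let $w^0$ have i.i.d. entries with a Gaussian law $Z_0$, independent of $G_\zeta$. For Lipschitz functions $f_k$ applied entrywise, put
$$x^k=f_k(w^k),\qquad w^{k+1}=\nabla G_\zeta(x^k)-d_kx^{k-1}.$$
Here $d_0=0$ and $d_k=\zeta''(\mathbb E[f_k(Z_k)f_{k-1}(Z_{k-1})])\,\mathbb Ef_k'(Z_k)$. The variables $Z_1,Z_2,\dots$ are centered, jointly Gaussian and independent of $Z_0$, with
$$\mathbb EZ_{j+1}Z_{k+1}=\zeta'\big(\mathbb E[f_j(Z_j)f_k(Z_k)]\big).$$
Then the empirical law of $(w^0,\dots,w^k)$ converges in probability, in quadratic Wasserstein distance, to the law of $(Z_0,\dots,Z_k)$.

## Appendix B. Gaussian model with constrained overlaps

**Lemma 5.** *Fix $b_0>0$.*

(a) *The function $y\mapsto\Phi_\gamma(0,\sqrt y)$ is concave.*

(b) *There is $C$ such that $P_b(h)-P_b(0)\le Ch^2$ for all $b\in[b_0,\infty]$.*

(c) *The function $\Lambda$ is continuous on $(0,\infty]$ and diverges at $0$. For $b\ge b_0$, the infimum in Eq. (5) is attained in a fixed compact subset of $(0,\infty)$.*

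*Proof.* (a) This is a known property of GHS type. The function $w=\Phi_{xxx}$ solves
$$w_t+\tfrac12\theta''\big(w_{xx}+2\gamma\Phi_xw_x+6\gamma\Phi_{xx}w\big)=0.$$
It vanishes at $x=0$, and $w(1,x)\le0$ for $x\ge0$. By the maximum principle, $w\le0$ for $x\ge0$. Hence $\Phi_x/x$ is nonincreasing for $x>0$, which is the claim.

(b) Let $b<\infty$, and let $\gamma$ be the minimizer at $h=0$. Taking $u=1$ in Eq. (6) gives
$$\tfrac12\int_0^1\theta''\gamma\,(1-t)\,dt\le P_b(0)\le P_{b_0}(0).$$
Since $\gamma$ is nondecreasing, it is bounded on $[0,1/2]$ uniformly in $b$. The martingale $u$ vanishes when $X$ does. For $x>0$, the value $\Phi_x(0,x)$ is therefore at most the probability that $X$ stays positive until time $1/2$. This probability is $O(x)$, by comparison with a Brownian motion with constant drift. Integrating in $x$ proves (b), and $b=\infty$ follows by taking the limit.

(c) We have $h\le P_b(h)\le P_b(0)+h$. Together with (b), this shows that the ratio in Eq. (5) diverges as $h\to0$ and as $h\to\infty$, uniformly in $b\ge b_0$. It is uniformly bounded at a fixed large $h$. Since $P_b(h)$ is jointly continuous, attainment and continuity follow. Finally, $P_b(h)-P_b(0)\le\min(h,bh^2/2)$ gives $\Lambda(b)\ge c/b$. ∎

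**Lemma 6.** *Let $b<\infty$.*

(a) *Fix $k$, and let $x^0,\dots,x^k\in\{-1,1\}^N$ have pairwise overlaps at most $N^{-1/4}$ in absolute value. For $v\in\mathbb R^{k+1}$, let $S_v=\{\xi:R(\xi,x^j)=v_j\text{ for all }j\}$. Uniformly in $v$ and in bounded $h\ge0$,*
$$\frac1{bN}\mathbb E\log\sum_{\xi\in S_v}e^{bG(\xi)}\le P_b(h)-h|v|_2+o(1).$$

(b) *We have*
$$\frac1{bN}\mathbb E\log\sum_\xi e^{b(G(\xi)+\lambda NR(\xi,\xi^*)^p)}\to\max V_{b,\lambda}.$$

*Proof.* (a) For $v\ne0$, apply (F1) with $h_i=h\sum_jv_jx_i^j/|v|_2$ and the minimizer $\gamma$ of $P_b(h)$. On $S_v$ we have $\sum_ih_i\xi_i=Nh|v|_2$. Also $\frac1N\sum_ih_i^2=h^2+o(1)$, so Lemma 5(a) and Jensen's inequality give the bound. For $v=0$, use $P_b(0)\le P_b(h)$.

(b) This is a formula of the type proved in [25]. For the upper bound, apply (a) on each slice $|R|=\rho$, with $h=p\lambda\rho^{p-1}$. For the lower bound, fix $\rho\ge0$ and restrict the sum to $R\ge0$, where $\lambda R^p\ge hR-(p-1)\lambda\rho^p$. This restriction does not change $P_b(h)$. Indeed, the two half-cubes have the same free energy at zero field, and the field $h\ge0$ favors $R\ge0$. ∎

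## Appendix C. Quiet planting

Let $F(y)=\mathbb E\tanh(y+\sqrt yz)=\mathbb E\tanh^2(y+\sqrt yz)$. Then $\psi'=F/2$ and
$$\phi_\zeta'(t)=\tfrac12\zeta''(t)\big[F(\zeta'(t))-t\big].\tag{8}$$

**Lemma 7.** *We have $F(y)\le y$. The inequality $\phi_{\lambda^2\theta}\le0$ holds on $[0,1]$ exactly when $\lambda\le\lambda_c$. The function $\phi_{\lambda_c^2\theta}$ has exactly one zero $q_c$ in $(0,1]$, and $q_c=F(p\lambda_c^2q_c^{p-1})<1$.*

*Proof.* The critical equations are also studied in [26]. We give a short direct argument. Let $\Omega$ have density ${\rm sech}(\pi\omega/2)$ on $(0,\infty)$, so that ${\rm sech}\,x=\mathbb E\cos(\Omega x)$. With $U=(1+\Omega^2)/2$,
$$1-F(y)=e^{-y/2}\,\mathbb E\,{\rm sech}(\sqrt yz)=\mathbb Ee^{-yU}.$$
Since $\mathbb EU=1$, we get $F(y)\le y$.

By Eq. (8), $\phi_{\lambda^2\theta}$ is strictly decreasing for $t\ge1$. So $\phi_{\lambda^2\theta}\le0$ on $[0,1]$ if and only if
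$$\psi(y)\le\tfrac{p-1}2\,\lambda^{-2/(p-1)}(y/p)^{p/(p-1)}\quad\text{for all }y>0.$$
This condition is monotone in $\lambda$. Since $0<\psi(y)\le\min(y^2/4,y/2)$, it holds at $\lambda_c$ with equality somewhere. This gives a zero $q_c\in(0,1)$, which is a critical point.

For uniqueness, put $a=1/(p-1)$. For each $c>0$, there is $c'>0$ such that
$$F(y)-cy^a=y\int_0^\infty e^{-y\ell}\,\ell^{-a}\big[\ell^a\,\mathbb P(U>\ell)-c'\big]d\ell.$$
The density of $\Omega$ is log-concave, so its hazard rate is at least its value $1$ at the origin. At $\ell=(1+\omega^2)/2$, the hazard rate of $U$ is thus at least $1/\omega\ge1/\ell$. Hence $\ell^a\,\mathbb P(U>\ell)$ increases on $(0,1/2)$ and decreases afterwards, and the bracket changes sign at most twice.

By Descartes' rule for Laplace transforms, $F(y)-cy^a$ has at most two positive zeros. So $\phi_{\lambda_c^2\theta}$ has at most two positive critical points. Two positive zeros of this nonpositive function would produce four. ∎

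The next lemma is a form of quiet planting [27].

**Lemma 8.** *Suppose $\phi_\zeta\le0$ on $[0,1]$. Then $D_\zeta=o(N)$. Moreover, $\mathbb E_\zeta Q=\mathbb EQ+o(N)$ for every $O(\sqrt N)$-Lipschitz function $Q$ of the tensors.*

*Proof.* The shift adds $N\zeta(R(\xi,\xi^*))$ to $G_\zeta(\xi)$. This is at most $N\zeta(t)$ on the slice $R=\pm t$. On that slice, apply (F1) with $b=1$, $\gamma=\mathbf 1_{[t,1)}$ and $h_i=\pm\zeta'(t)\xi^*_i$. Its contribution to $\frac1N\log L$ is at most $\phi_\zeta(t)+o(1)$. There are $N+1$ slices, so Gaussian concentration gives $0\le D_\zeta\le o(N)$. The Gaussian transport inequality then gives $|\mathbb E_\zeta Q-\mathbb EQ|\le C\sqrt{ND_\zeta}=o(N)$. ∎

**Lemma 9.** *We have $\Lambda\ge\lambda_c$, $\Lambda(\lambda_c)=\lambda_c$ and $\beta_{\rm crit}\le\lambda_c^2$.*

*Proof.* Lemmas 6(b) and 8 give $\max V_{b,\lambda_c}=P_b(0)$ for finite $b$. Hence $\Lambda\ge\lambda_c$, also at $b=\infty$ by continuity.

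For $\lambda>\lambda_c$, (F3), Lemma 6(b) and Jensen's inequality give
$$\lambda\max V_{\lambda,\lambda}>\lambda^2/2+\log2\ge\lambda P_\lambda(0).$$
Thus $\Lambda(\lambda)<\lambda$. Letting $\lambda\downarrow\lambda_c$ proves the second claim.

If $\lambda^2<\beta_{\rm crit}$, then $D_{\lambda^2\theta}\le\log\mathbb EL^2=\log\mathbb Ee^{\lambda^2NR^p}=o(N)$, where $R$ is the overlap of two uniform patterns. By (F3), $\lambda\le\lambda_c$. ∎

## Appendix D. Teacher-student free entropy

We prove Theorem 1. By a gauge transformation, take $\xi^*=(1,\dots,1)$. Assume $\beta<\infty$ until the last step.

### D.1 One example

For $y\in\{-1,1\}^N$, let $m$ be the mean of its entries and $\bar m=|m|+N^{-1/2}$. Newton's identities give
$$|K(y)|\le CN\bar m^p,\qquad|K(y)-Nm^p|\le C.\tag{9}$$
For uniform $y$ and $0\le\beta'<\beta_{\rm crit}$, the expectation $\mathbb Ee^{\beta'K(y)}$ is bounded in $N$. To see this, fix a small $\delta$. On $|m|\le\delta$, we have $|K|\le C\delta^{p-2}N\bar m^2$, and $\sqrt Nm$ is sub-Gaussian. The region $|m|>\delta$ contributes an exponentially small amount, by Eq. (2).

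The density of an example with respect to the uniform law is therefore bounded in $L^s$ for some $s>1$. By Hölder's inequality, $\sqrt Nm_a$ is sub-Gaussian uniformly in $\xi$.

Put $\epsilon=N^{1-p/2}$, so that $M\epsilon^2=O(N)$, and define
$$Y_a(\xi)=\beta K(\xi\circ\sigma^a)\,\mathbf 1\{|m_a|\le\delta\}.$$
For $\delta$ small enough, depending on $\beta$, we have uniformly in $\xi$
$$\|Y_a(\xi)\|_r\le C_r\epsilon\ \text{ for every }r,\qquad\mathbb Ee^{4|Y_a(\xi)|}\le C.\tag{10}$$
For uniform $\sigma$, orthogonality of monomials gives
$$\mathbb E[K(\xi\circ\sigma)K(\xi'\circ\sigma)]=p!\,\epsilon^2\big(R(\xi,\xi')^p+o(1)\big).$$
Expand the teacher's density to first order in $K$, and bound the remainder by Hölder's inequality. The truncation has an exponentially small effect, so
$$\mathbb EY_a(\xi)=\beta\beta^*p!\,\epsilon^2(q^*)^p+o(\epsilon^2),\qquad\mathbb EY_a(\xi)Y_a(\xi')=\beta^2p!\,\epsilon^2R(\xi,\xi')^p+o(\epsilon^2).\tag{11}$$

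### D.2 Replacing the examples by a Gaussian field

**Lemma 10.** *Let $A$ be a set of indices of bounded size. Condition on the examples in $A$, and let $w\ge0$ be a nonzero weight depending only on them. Put $Z_w=\sum_\xi w(\xi)\exp\sum_{a\notin A}Y_a(\xi)$. For every $\varepsilon>0$,*
$$\Big|\log Z_w-\mathbb E\log\sum_\xi w(\xi)\,e^{b(G(\xi)+\lambda_{\rm learn}N(q^*)^p)}\Big|\le\varepsilon N$$
*outside an event of probability smaller than any power of $1/N$, uniformly in $w$.*

*Proof.* Let $n=M-|A|$. Replace the $Y_a$ one at a time by independent copies of $b(G/\sqrt n+\lambda_{\rm learn}N(q^*)^p/n)$. These fields also satisfy Eqs. (10) and (11).

Let $Y$ be a field of either kind, and let $\langle\cdot\rangle$ be a Gibbs average independent of it. The third derivative of $t\mapsto\log\langle e^{tY}\rangle$ on $[0,1]$ is at most $C\langle|Y|^3e^{|Y|}\rangle\langle e^{|Y|}\rangle$. By Eq. (10),
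$$\mathbb E\log\langle e^Y\rangle=\mathbb E\langle Y\rangle+\tfrac12\mathbb E\big[\langle Y^2\rangle-\langle Y\rangle^2\big]+O(\epsilon^3).$$
Each replacement therefore changes $\mathbb E\log Z_w$ by $o(\epsilon^2)$, and the total change is $o(N)$.

For concentration, let $\epsilon'=\epsilon\log^pN$. Removing example $a$ changes $\log Z_w$ by at most
$$\log\langle e^{|Y_a|}\rangle\le\epsilon'+\log\big(1+\langle e^{|Y_a|}\mathbf 1\{|Y_a|>\epsilon'\}\rangle\big).$$
The last Gibbs average has expectation smaller than any power of $1/N$. Since $\log^r(1+x)\le C_rx$, the change has $L^r$ norm $O(\epsilon')$ for every $r$. Burkholder's inequality gives $\|\log Z_w-\mathbb E\log Z_w\|_r\le C_r\sqrt N\log^pN$. Markov's inequality finishes the proof. ∎

### D.3 Upper bound

With probability tending to one, $\xi^*$ and all the examples have pairwise overlaps at most $N^{-1/4}$ in absolute value. Any bounded number of examples then satisfy $\sum_am_a^2\le2$. So for every $\xi$, the set $A=\{a:|m_a|>\delta\}$ has at most $2/\delta^2$ elements.

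Group the patterns $\xi$ into classes according to $A$ and $v=(q^*,(m_a)_{a\in A})$. There are polynomially many classes. Put $\rho=|v|_2$. Apply Lemma 10 with $w=\mathbf 1_{S_v}\exp(\beta\sum_{a\in A}K(\xi\circ\sigma^a))$, and then Lemma 6(a) with $h=p\lambda\rho^{p-1}$. Simultaneously for all classes,
$$\frac1{bN}\log\mathcal Z_{\rm class}\le V_{b,\lambda}(\rho)-\Delta(v)+o(1),\tag{12}$$
where
$$\Delta(v)=\lambda\rho^p-\lambda_{\rm learn}|q^*|^p-\lambda_{\rm mem}\sum_{a\in A}|m_a|^p\ \ge\ \lambda\rho^2\big(\rho^{p-2}-|v|_\infty^{p-2}\big)\ \ge\ 0.\tag{13}$$

### D.4 Lower bound

If $\lambda=\lambda_{\rm learn}$, take $A=\emptyset$ and $w=1$. Otherwise, take $A=\{1\}$ and $w=e^{\beta K(\xi\circ\sigma^1)}$. Lemmas 10 and 6(b) give
$$\tfrac1{bN}\log Z_w\ge\max V_{b,\lambda}-o(1).$$
In the second case, we have dropped the term $\lambda_{\rm learn}N(q^*)^p$ by Jensen's inequality. This is allowed because, without that term, the averaged law of $\xi\circ\sigma^1$ is exchangeable. Since $R(\sigma^1,\xi^*)\to0$, we then have $q^*\to0$ in probability.

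It remains to remove the truncation. Fix $a\notin A$, and let $\langle\cdot\rangle$ be the Gibbs average of $Z_w$ without example $a$. The expected Gibbs mass of $\{|m_a|>\delta\}$ in $Z_w$ is at most
$$\mathbb E\big[\langle\mathbf 1\{|m_a|>\delta\}\rangle\langle e^{|Y_a|}\rangle\big]\le Ce^{-cN}.$$
A union bound gives $\mathcal Z\ge Z_w/2$ with probability tending to one. Together with Eq. (12), this proves the free entropy formula.

### D.5 Phases

By Lemma 9, $\lambda_{\rm mem}\lambda_{\rm learn}=\beta^*<\lambda_c^2\le\Lambda(b)^2$. So at most one of the two exceeds $\Lambda(b)$.

By Eq. (12), the student's class has $V_{b,\lambda}(\rho)$ arbitrarily close to its maximum and $\Delta(v)$ arbitrarily small, with probability tending to one. If $\lambda<\Lambda(b)$, this forces $\rho$ to be small. If $\lambda>\Lambda(b)$, it forces $\rho$ to stay away from $0$. Eq. (13) then shows that one coordinate carries almost all of $|v|_2$, and that its coefficient is the larger of $\lambda_{\rm mem}$ and $\lambda_{\rm learn}$. Taking $\delta\le\varepsilon$ gives the three alternatives.

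For $T=0$, use the bounds above at a large finite $b$. They show that every maximizer satisfies
$$V_{\infty,\lambda}(\rho)-\Delta(v)\ge\max V_{\infty,\lambda}-\frac{2\log2}b-o(1).$$
The previous paragraph does not depend on the dimension of $v$. We can thus choose $b$ first and $\delta$ second, and reach the same conclusions. ∎

## Appendix E. Strict reentrance

### E.1 A lower bound on ground state energies

**Lemma 11.** *For every $\delta>0$ there is $c>0$ with the following property. Let $g:\mathbb R\to(-1,1)$ be Lipschitz, and put $q=\mathbb Eg(z)$ and $r=\mathbb Eg(z)^2$. Suppose that, for some $\kappa\in(0,1]$,*
$$q\ge\delta,\qquad|q^2/q_c-r|\ge\delta,\qquad(p-1)\,\mathbb Eg'(z)^2\le(1-\kappa)r.$$
*Let $S_N$ be the set of signed permutations of a vector in $[-1,1]^N$ with squared norm $rN$, whose empirical law tends to that of $g(z)$. Then*
$$\liminf_{N\to\infty}\frac1N\mathbb E\max_{S_N}G\ \ge\ \lambda_cq^p+\sqrt{\theta'(r)}\,\mathbb Eg'(z)+c\kappa.$$

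*Proof.* **Step 1: mixing the interaction orders.** Let $j=1$ for odd $p$ and $j=2$ for even $p$. For $0<\eta\le\min(\kappa,1/2)$, put
$$\theta_\eta(t)=t^p+\eta\,t^{p-j}(r^j-t^j)^2=\sum_ka_kt^k.$$
All its coefficients are nonnegative, and all its degrees are at least two. Since $p-j$ is even, $\theta_\eta\ge\theta$ on $\mathbb R$. We also have
$$\theta_\eta(r)=\theta(r),\qquad\theta_\eta'(r)=\theta'(r),\qquad\theta_\eta''(r)\le(1+\eta)\theta''(r).$$
By Slepian's inequality,
$$\mathbb E\max_{S_N}G\ge\mathbb E\max_{S_N}G_{\theta_\eta}.\tag{14}$$

**Step 2: hiding a stronger signal.** Put $s=q^2/q_c$ and $d=s^{-j}(r^j-s^j)^2$. Then $\theta_\eta(s)=s^p(1+\eta d)$, and $d$ is bounded above and below by positive constants depending on $\delta$. Choose
$$\lambda_k=\lambda_c\big(1-\tfrac34\eta d\big)\sqrt{a_k}\,(q/q_c)^{k-p},\qquad\zeta(t)=\sum_k\lambda_k^2t^k.$$
At $\eta=0$ we have $\zeta=\lambda_c^2\theta$. Direct substitution gives
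$$\zeta(q_c)=\lambda_c^2q_c^p\big(1-\tfrac12\eta d+O(\eta^2)\big),\qquad\sum_k\sqrt{a_k}\,\lambda_kq^k=\lambda_cq^p\big(1+\tfrac14\eta d+O(\eta^2)\big).\tag{15}$$
We claim that $\phi_\zeta\le0$ on $[0,1]$ for all $\eta\le\eta_0(\delta)$. There are three regions.

- Near $0$, we have $F(\zeta'(t))\le\zeta'(t)\le C(\eta t+t^2)\le t$. So $\phi_\zeta\le0$ by Eq. (8).
- At $(\eta,t)=(0,q_c)$, Lemma 7 and Eq. (15) give $\partial_\eta\phi_\zeta=\frac12\partial_\eta\zeta(q_c)<0$. This derivative stays negative in a neighborhood, where $\phi_\zeta\le\phi_{\lambda_c^2\theta}\le0$.
- Elsewhere, $\phi_{\lambda_c^2\theta}$ is bounded away from $0$ by Lemma 7. So $\phi_\zeta<0$ for small $\eta$.

These estimates are uniform because $(q,r)$ ranges over a compact set. Lemma 8 now gives
$$\mathbb E\max_{S_N}G_{\theta_\eta}=\mathbb E\max_{x\in S_N}\Big[G_{\theta_\eta}(x)+N\sum_k\sqrt{a_k}\,\lambda_kR(x,\xi^*)^k\Big]+o(N).\tag{16}$$
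Since $S_N$ is invariant under sign changes, we may take $\xi^*=(1,\dots,1)$.

**Step 3: constructing a vector.** We use Bolthausen's iteration [28], with the energy calculation of Sellke [29]. Apply (F5) to $G_{\theta_\eta}$ with $Z_0\sim\mathcal N(0,\theta'(r))$ and $f_k(w)=g(w/\sqrt{\theta'(r)})$. Every $Z_k$ has variance $\theta'(r)$, so the empirical law of $x^k$ tends to that of $g(z)$.

The limits $t_k$ of $R(x^k,x^{k-1})$ satisfy $t_1=q^2$ and $t_{k+1}=\Psi(t_k)$. Here $\Psi(t)=\mathbb E[g(z)g(z')]$, where $z$ and $z'$ are standard Gaussians with correlation $\theta_\eta'(t)/\theta'(r)$. By Hermite expansion, $\Psi$ is nondecreasing and convex on $[0,r]$. Moreover, $\Psi(r)=r$ and
$$\Psi'(r)=\frac{\theta_\eta''(r)}{\theta'(r)}\,\mathbb Eg'(z)^2\le(1+\eta)(1-\kappa)<1.$$
Hence $\Psi(t)>t$ for $t<r$, and $t_k\to r$.

To find the energy, fix $k\ge1$ and $a\in[0,1]$, and apply (F5) with $af_k$ in place of $f_k$. Gaussian integration by parts gives
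$$\frac1N\,x^k\cdot\nabla G_{\theta_\eta}(ax^k)\to\frac{\mathbb Eg'(z)}{\sqrt{\theta'(r)}}\big[\theta_\eta'(at_k)+at_k\theta_\eta''(at_k)\big].$$
Both sides are polynomials in $a$ of bounded degree, so we may integrate over $a$. This yields
$$\frac{G_{\theta_\eta}(x^k)}N\to\frac{\theta_\eta'(t_k)}{\sqrt{\theta'(r)}}\,\mathbb Eg'(z).$$
The right side tends to $\sqrt{\theta'(r)}\,\mathbb Eg'(z)$ as $k\to\infty$.

The vector $x^k$ has overlap $q+o(1)$ with $\xi^*$ and lies at distance $o(\sqrt N)$ from $S_N$. With probability tending to one, $G_{\theta_\eta}$ is $O(\sqrt N)$-Lipschitz on the ball of radius $\sqrt N$. We can therefore test Eq. (16) at the point of $S_N$ nearest to $x^k$, using Gaussian concentration to pass to expectations. Eqs. (14) and (15), with $\eta=\eta_0\kappa$ and $\eta_0$ small, complete the proof. ∎

### E.2 Comparing the retrieval state with the glass

Fix $b<\infty$ and $h>0$. Let $\gamma$, $X$, $u$ and $\Gamma$ be as in (F2), and put $q=\Phi_x(0,h)$. The convex function $P_b$ is touched from above at $h$ by a smooth function of slope $q$, so $P_b'(h)=q$. Assume $q>0$.

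Write $\gamma(t)=b\mu([0,t])$ for a probability measure $\mu$ on $[0,1]$, and let $q_0$ be the smallest point of its support. By Eq. (7), $q_0$ minimizes $t\mapsto\int_t^1\theta''(s)(\Gamma(s)-s)\,ds$. Since $\Gamma(0)=q^2>0$ and $\Gamma(1)<1$, this minimum is interior. Hence
$$\Gamma(q_0)=q_0\ge q^2,\qquad\Gamma'(q_0)\le1.\tag{17}$$

**Proposition 12.** *For every $\delta>0$ there is $\omega>0$, independent of $b$ and $h$, such that $q\ge\delta$ and $|q^2/q_c-q_0|\ge\delta$ imply*
$$P_b(0)\ge P_b(h)-hq+\lambda_cq^p+\omega.$$

*Proof.* **Step 1: creating a stability margin.** The second condition in Eq. (17) may be an equality, whereas Lemma 11 needs a margin. We obtain one by stepping back from $q_0$.

On $[0,q_0)$ we have $\gamma=0$, so $X_t\sim\mathcal N(h,\theta'(t))$ and $\chi=\mathbb E\Phi_{xx}(t,X_t)$ is constant. By Hermite expansion, $\Gamma$ is a power series in $t^{p-1}$ with nonnegative coefficients on this interval. Since $\Gamma'=\theta''\,\mathbb E\Phi_{xx}^2$, Eq. (17) gives $0\le\chi\le\theta''(\delta^2)^{-1/2}$.

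Let $0<\tau<\delta^2/2$ be a constant to be chosen, and put
$$t_0=q_0-\tau,\qquad r=\Gamma(t_0),\qquad\kappa=1-\Gamma'(t_0).$$
The power series gives $\Gamma'(t_0)\le(t_0/q_0)^{p-2}$, so $\kappa\ge\tau$. By convexity of $\Gamma$,
$$0\le r-t_0=\int_{t_0}^{q_0}(1-\Gamma')\,dt\le\kappa\tau.\tag{18}$$
Let $g(z)=\Phi_x(t_0,h+\sqrt{\theta'(t_0)}\,z)$. It has the same law $\nu$ as $u_{t_0}$, and
$$\mathbb Eg=q,\qquad\mathbb Eg^2=r,\qquad\mathbb Eg'=\sqrt{\theta'(t_0)}\,\chi,\qquad(p-1)\,\mathbb Eg'^2=t_0\Gamma'(t_0)\le(1-\kappa)r.$$
Lemma 11 applies with $\delta/2$. The functional ${\rm TAP}(\nu_x)$ is invariant under signed permutations of $x$, so (F4) gives
$$P_b(0)\ge{\rm TAP}(\nu)+\lambda_cq^p+\theta'(t_0)\chi+c\kappa.\tag{19}$$

**Step 2: bounding the TAP term.** We use the martingale $u$ as a test control, in the spirit of [30]. Let $\varphi^*$ be the convex conjugate of $\varphi$, and define
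$$J(r,\tilde\gamma)=u_1\int_r^1\sqrt{\theta''}\,dB-\varphi^*(u_1)+\frac12\int_r^1\theta''\tilde\gamma\,(u_t^2-t)\,dt.$$
Insert $u$ into Eq. (6) for an arbitrary $\tilde\gamma$, and use $\varphi(y)\ge u_1y-\varphi^*(u_1)$. Then condition on the Brownian path up to time $t_0\le r$. Since $u$ is a martingale, for every $x$,
$$\Phi_{\tilde\gamma}(r,x)-u_{t_0}x-\frac12\int_r^1t\theta''\tilde\gamma\,dt\ \ge\ \mathbb E[J(r,\tilde\gamma)\mid\mathcal F_{t_0}].$$
Hence ${\rm TAP}(\nu)\ge\inf_{\tilde\gamma}\mathbb EJ(r,\tilde\gamma)$. This infimum is attained at $\gamma$, by Eq. (7) applied to $\tilde\gamma\mathbf 1_{[r,1)}$ and because $\gamma=0$ below $r$.

For $\gamma$ itself, starting from $X_0=h$, both inequalities used above are equalities. Thus $\mathbb EJ(0,\gamma)=P_b(h)-hq$. Finally, $\mathbb E[u_1\int_0^r\sqrt{\theta''}\,dB]=\theta'(r)\chi$, so
$${\rm TAP}(\nu)\ge P_b(h)-hq-\theta'(r)\chi.\tag{20}$$

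**Step 3: conclusion.** Eqs. (18), (19) and (20) give
$$P_b(0)-P_b(h)+hq-\lambda_cq^p\ \ge\ c\kappa-\chi[\theta'(r)-\theta'(t_0)]\ \ge\ \kappa(c-C\tau),$$
where $c$ and $C$ depend only on $p$ and $\delta$. Choose $\tau\le c/(2C)$. Since $\kappa\ge\tau$, the claim holds with $\omega=c\tau/2$. ∎

### E.3 Proof of Theorem 2

By Lemma 9, it is enough to show that $\Lambda(b)=\lambda_c$ implies $b=\lambda_c$. Take $b_n=b$ if $b$ is finite, and $b_n=n$ otherwise. Let $h_n$ attain the infimum defining $\Lambda(b_n)$, and let $q_n$ and $q_{0,n}$ be the corresponding quantities of Appendix E.2.

The field $h_n$ corresponds to an interior maximizer of $V_{b_n,\Lambda(b_n)}$, with value $P_{b_n}(0)$. Therefore
$$h_n=p\Lambda(b_n)q_n^{p-1},\qquad P_{b_n}(0)=P_{b_n}(h_n)-h_nq_n+\Lambda(b_n)q_n^p.$$
By Lemma 5(c), $q_n$ is bounded away from $0$ and $\Lambda(b_n)\to\lambda_c$. Proposition 12 then forces $q_n^2/q_c-q_{0,n}\to0$.

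The functions $g_n=\Phi_x(q_{0,n},\cdot)$ are odd, nondecreasing and bounded by $1$. By Helly's theorem, we may pass to a subsequence along which $g_n\to g$ pointwise and
$$q_n\to q>0,\qquad q_{0,n}\to q_0=q^2/q_c,\qquad h_n\to h=p\lambda_cq^{p-1}.$$
Let $Y\sim\mathcal N(h,\theta'(q_0))$ and $\ell=h/\theta'(q_0)$. Then $\mathbb Eg(Y)=q$ and $\mathbb Eg(Y)^2=q_0$. The variable $\ell Y$ has mean and variance both equal to $p\lambda_c^2q_c^{p-1}$, so $\mathbb E\tanh^2(\ell Y)=q_c$ by Lemma 7. Since $g$ is odd, $\mathbb Eg(Y)=\mathbb E[g(Y)\tanh(\ell Y)]$.

The identity $q^2=q_0q_c$ is thus the equality case of the Cauchy–Schwarz inequality, and
$$g(y)=\frac q{q_c}\tanh(\ell y).\tag{21}$$
We compare this with the representation $g_n(y)=\mathbb E[\tanh(b_nX_1)\mid X_{q_{0,n}}=y]$.

- If $b<\infty$, the drift of $X$ is bounded. So $1-g(y)$ lies between two positive multiples of $e^{-2by}$ for large $y$. Eq. (21) forces $q=q_c$ and $\ell=b$. But $q=q_c$ gives $q_0=q_c$, and hence $\ell=\lambda_c$. Therefore $b=\lambda_c$.
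- If $b=\infty$, we use that the drift is nonnegative while $X\ge0$. For $y>0$, the process falls to $y/2$ with probability at most $e^{-y^2/(8p)}$. Hence $1-g(y)\le2e^{-y^2/(8p)}$. This contradicts Eq. (21), because $g\le1$ requires $q\le q_c$. ∎

### E.4 Proof of Corollary 4

First consider the planted field $G+\lambda_cNR(\cdot,\xi^*)^p$. By Lemmas 6(b) and 9, its free energy at inverse temperature $b$ is $P_b(0)$. By Lemma 6(a) with $h=p\Lambda(b)\rho^{p-1}$, the slice $|R|=\rho$ has free energy at most
$$P_b(0)-(\Lambda(b)-\lambda_c)\rho^p+o(1).$$
By Theorem 2 and Gaussian concentration, the Gibbs mass of $\{|R(\xi,\xi^*)|\ge\varepsilon\}$ is at most $e^{-cN}$, outside an event of probability $e^{-cN}$.

The joint law of $(G,\xi^1)$ has density $1/L$ with respect to the joint law of the planted field and $\xi^*$. By Lemma 8 and Gaussian concentration, $\frac1N\log L\to0$ in probability under the unplanted law. The exceptional event therefore has vanishing probability for $(G,\xi^1)$ as well. ∎
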